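\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title{On the Fluctuations in Fekete's Lemma and in the Subadditive Ergodic Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Fluctuations in Fekete's Lemma}
\institute{}
\maketitle

\begin{abstract}
Boche, B\"ock and Deppe showed that the convergence in Fekete's lemma need not have a recursive modulus. We ask how \emph{often} the quotients \(a_n/n\) can move by \(\eps\). For sub- or superadditive sequences with a finite limit \(x_*\), the largest possible number is \((2+o(1))L\ln L\) as \(L=|a_1-x_*|/\eps\) tends to infinity. We then show that this law persists for random sequences. Every integrable subadditive process with a finite time constant, over an invertible system, is the sum of an additive process and a remainder that satisfies a weak-type form of the deterministic estimate. Consequently, the variation and jump inequalities for ergodic averages extend to Kingman's theorem, in weak form for these processes and in \(L^p\), \(1<p<\infty\), for non-negative ones. Bishop's upcrossing inequality does not extend. It holds for additive processes and, as we prove, for deterministic subadditive sequences, but it fails for their sums. In terms of the first moment, the optimal bound on the probability of \(N\) upcrossings has order \((\ln N)/N\) instead of \(1/N\).
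\end{abstract}

\section{Introduction}\label{sec:intro}

We call a real sequence \((a_n)_{n\in\NN}\) \emph{subadditive} when \(a_{n+m}\leq a_n+a_m\) for any two indices, and \emph{superadditive} when its negative is subadditive. The growth rate of such a sequence always exists.

\begin{Lemma}[Fekete \cite{F23}]
For subadditive \((a_n)_{n\in\NN}\), the quotients \(x_n:=a_n/n\) converge to \(x_*:=\inf_n x_n\in[-\infty,\infty)\).
\end{Lemma}

Many capacities in information theory are obtained in this way. For the zero-error capacity of a graph \(G\), for instance, one uses the superadditive sequence \(\log_2\alpha(G^{\boxtimes n})\) \cite{S56}. Alon and Lubetzky \cite{AL06} showed that the corresponding rates can jump at any finite set of prescribed block lengths. Boche, B\"ock and Deppe \cite{BBD} asked whether the convergence in Fekete's lemma is effective. They proved that a computable superadditive sequence can have an uncomputable limit, and that no algorithm finds a modulus of convergence even if the limit is promised to be computable.

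Thus one cannot tell \emph{when} the quotients move by \(\eps\) for the last time. In this paper, we ask \emph{how often} they can do so. In the hierarchy of effective forms of convergence studied by Kohlenbach and Safarik \cite{KS14}, a bound on this number is the level directly below a modulus. For bounded monotonic sequences such a bound is trivial. The quotients in Fekete's lemma, however, can have infinite total variation, as \(a_n=n\bmod 2\) shows. We prove that, if \(x_*\) is finite, any \(N\) non-overlapping increments of \((x_n)\) satisfy
\begin{align}\label{eq:law}
\sum_{i=1}^N|x_{m_i}-x_{n_i}|\leq|a_1-x_*|\,\big(1+2\ln(N+1)\big).
\end{align}
This determines the maximal number of fluctuations asymptotically, including the constant.

The same question arises for the random version of Fekete's lemma, Kingman's subadditive ergodic theorem \cite{K68}. For \emph{additive} processes, that is, in Birkhoff's theorem, it has classical answers: the upcrossing inequality of Bishop \cite{B66,B67}, and the variation and jump inequalities of Bourgain \cite{B89} and of Jones, Kaufman, Rosenblatt and Wierdl \cite{JKRW}. For subadditive processes, the closest results that we know concern the upcrossings of a fixed interval. Krawczak proved that their probability decays polynomially for integrable processes (see the account in \cite{H09}). Hochman \cite{H09} proved exponential decay under a boundedness assumption, with constants that depend on the bound and on the interval. To our knowledge, neither a variation inequality nor the optimal form of the upcrossing inequality was known.

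We obtain both from a decomposition theorem. From any integrable subadditive process with a finite time constant, over an invertible system, one can subtract an explicit additive process so that the remainder satisfies a weak-type form of \eqref{eq:law}. For every subadditive process \((X_n)\) with \(X_1^+\) integrable, we deduce that
\begin{align}\label{eq:intro-up}
\PP\big(X_n/n\text{ upcrosses }[\alpha,\beta]\text{ at least }N\text{ times}\big)
\leq C\,\frac{\ln(N+1)}{N}\,\frac{\EE(X_1-\alpha)^+}{\beta-\alpha}.
\end{align}
The logarithm is absent for additive processes and for deterministic sequences. In general, it cannot be removed.

The paper is organized as follows. \emph{Section \ref{sec:prelim}} fixes the notation and states the results that we quote. \emph{Section \ref{sec:fekete}} treats deterministic sequences, with \emph{Theorem \ref{thm:fekete}} counting fluctuations and \emph{Theorem \ref{thm:detup}} counting upcrossings. In \emph{Section \ref{sec:decomp}}, we prove the decomposition, \emph{Theorem \ref{thm:decomp}}. \emph{Section \ref{sec:kingman}} derives the variation and jump inequalities. \emph{Section \ref{sec:up}} proves \eqref{eq:intro-up} in \emph{Theorem \ref{thm:up}} and its optimality in \emph{Theorem \ref{thm:sharp}}. \emph{Section \ref{sec:summary}} discusses the results.

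\section{Preliminaries from the Theory of Fluctuations}\label{sec:prelim}

Throughout, \(\NN=\{1,2,\ldots\}\). The letter \(C\) denotes absolute constants that may change from line to line. Subscripts indicate a dependence on parameters.

\begin{Definition}
An \emph{\(N\)-system} is a list of indices \(n_1<m_1\leq n_2<m_2\leq\dots\leq n_N<m_N\). For a real sequence \(x=(x_n)_{n\in\NN}\), set
\[
W_N(x):=\sup\sum_{i=1}^N|x_{m_i}-x_{n_i}|,\qquad
W_N^+(x):=\sup\sum_{i=1}^N(x_{m_i}-x_{n_i})^+,
\]
where the suprema range over all \(N\)-systems. Furthermore:
\begin{itemize}
\item The \emph{\(r\)-variation} \(V_r(x)\) is the supremum of \((\sum_i|x_{m_i}-x_{n_i}|^r)^{1/r}\) over systems of all lengths.
\item The \emph{number of \(\eps\)-fluctuations} \(J_\eps(x)\) is the supremum of the lengths of systems with \(|x_{m_i}-x_{n_i}|\geq\eps\) for all \(i\).
\item For \(\alpha<\beta\), the \emph{number of upcrossings} \(U_{\alpha,\beta}(x)\) is the supremum of the lengths of systems with \(x_{n_i}\leq\alpha\) and \(x_{m_i}\geq\beta\) for all \(i\).
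\end{itemize}
\end{Definition}

Both \(W_N\) and \(V_r\) satisfy the triangle inequality. It is also immediate that
\begin{align}\label{eq:J}
J_{\eps+\delta}(x+y)\leq J_\eps(x)+J_\delta(y),\qquad \eps J_\eps(x)^{1/2}\leq V_2(x).
\end{align}

\begin{Lemma}\label{lem:elem}
For every real sequence \(x\), every \(N\in\NN\) and every \(r>1\),
\begin{align}
W_N(x)&\leq\sup x-\inf x+2W_N^+(x),\label{eq:oneside}\\
V_r(x)&\leq\sum_{j\geq0}2^{-j(1-1/r)}\,W_{2^j}(x).\label{eq:VW}
\end{align}
\end{Lemma}
\begin{proof}
The positive increments of an \(N\)-system contribute at most \(W_N^+(x)\). Number the pairs with a negative increment \(1,\ldots,K\). They contribute
\[
x_{n_1}-x_{m_K}+\sum_{i<K}(x_{n_{i+1}}-x_{m_i})\leq\sup x-\inf x+W_N^+(x).
\]
For \eqref{eq:VW}, sort the absolute increments of a system in decreasing order. Those of rank \(2^j,\ldots,2^{j+1}-1\) are at most \(2^{-j}W_{2^j}(x)\) each. Now apply the triangle inequality in \(\ell^r\).
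\qed\end{proof}

Let \(T\) be an invertible, measure-preserving map of a probability space \((\Omega,\PP)\). We do not assume ergodicity. In connection with processes, an \emph{interval} is a set \([s,t)=\{s,\ldots,t-1\}\) of integers. For a function \(h\) on \(\Omega\), we write
\[
S_Ih:=\sum_{j\in I}h\circ T^j,\qquad A_nh:=\frac{S_{[0,n)}h}{n},\qquad Mh:=\sup_{I\ni0}\frac{S_I|h|}{|I|},
\]
and \(Ah:=(A_nh)_{n\in\NN}\). The maximal ergodic theorem for \(T\) and \(T^{-1}\) gives
\begin{align}\label{eq:max}
\PP(Mh>\lambda)\leq2\|h\|_1/\lambda,\qquad\|Mh\|_p\leq C_p\|h\|_p\quad(1<p<\infty).
\end{align}

\begin{Definition}
A \emph{subadditive process} is a sequence of real random variables with \(X_{n+m}\leq X_n+X_m\circ T^n\) for all \(n,m\). It is \emph{additive} if equality holds. We write \(\overline X:=(X_n/n)_{n\in\NN}\) and \(X_{[s,s+n)}:=X_n\circ T^s\). If all \(X_n\) are integrable, then \(\gamma:=\inf_n\EE X_n/n\) is called the \emph{time constant}.
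\end{Definition}

The inequalities of \emph{Sections \ref{sec:kingman}} and \emph{\ref{sec:up}} only involve the law of \((X_n)\). Since stationary sequences have two-sided extensions, they hold for non-invertible \(T\) as well.

We will use the following two known results.

\begin{Theorem}[Bourgain \cite{B89}; Jones, Kaufman, Rosenblatt and Wierdl \cite{JKRW}]\label{thm:JKRW}
Let \(\Phi\) be either \(V_r\) with \(r>2\), or \(\eps J_\eps^{1/2}\) with \(\eps>0\). For \(\lambda>0\) and \(1<p<\infty\),
\[
\PP(\Phi(Ah)>\lambda)\leq C\|h\|_1/\lambda,\qquad\|\Phi(Ah)\|_p\leq C_p\|h\|_p.
\]
In the first case, the constants also depend on \(r\). They do not depend on \(\eps\) or on the system.
\end{Theorem}

\begin{Theorem}[Bleichenbacher; see Lenstra and Pomerance \cite{LP19}]\label{thm:stamp}
Let \(E\) be an open set of positive real numbers that is closed under addition and does not contain \(1\). Then \(\int_{E\cap(0,1)}\mathrm dt/t\leq1\).
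\end{Theorem}

\section{Counting the Fluctuations in Fekete's Lemma}\label{sec:fekete}

In this section, \((a_n)\) is subadditive, \(a_0:=0\) and \(x_n=a_n/n\). The superadditive case follows by changing signs. Let \(\ell_n:=\min_{j\leq n}x_j\) be the running minimum and \(\delta_\tau:=\ell_\tau-\ell_{\tau+1}\geq0\), so that \(\sum_\tau\delta_\tau=a_1-x_*\). We charge every rise of \(x\) to earlier decreases of the running minimum.

\begin{Lemma}\label{lem:rise}
For all \(n<m\), we have
\[
(x_m-x_n)^+\leq\sum_{\tau<n}\delta_\tau\,\frac{\min\{m-n,\tau\}}{m}.
\]
\end{Lemma}
\begin{proof}
We first show by induction that \(a_h\leq\ell_1+\dots+\ell_h\). Choose \(j\leq h\) with \(x_j=\ell_h\). Then
\[
a_h\leq a_{h-j}+j\ell_h\leq\sum_{s\leq h-j}\ell_s+j\ell_h\leq\sum_{s\leq h}\ell_s.
\]
Now let \(h=m-n\). From \(a_m\leq a_n+a_h\) and \(x_n\geq\ell_n\), we obtain
\[
m(x_m-x_n)\leq a_h-hx_n\leq\sum_{s=1}^h(\ell_s-\ell_n)^+=\sum_{s=1}^h\ \sum_{s\leq\tau<n}\delta_\tau.
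\]
Each \(\delta_\tau\) with \(\tau<n\) occurs \(\min\{h,\tau\}\) times on the right.
\qed\end{proof}

\begin{Theorem}\label{thm:fekete}
Let \((a_n)\) be subadditive with finite \(x_*\), and set \(R:=a_1-x_*\).
\begin{enumerate}
\item For all \(N\), we have \(W_N^+(x)\leq R\ln(N+1)\) and \(W_N(x)\leq R(1+2\ln(N+1))\).
\item If \(L:=R/\eps\geq1\), then \(J_\eps(x)\leq4L\ln(4L)\). If \(L<1\), then \(J_\eps(x)=0\).
\item As \(L\to\infty\), the maximum of \(J_\eps(x)\) over all subadditive sequences with \(R/\eps=L\) equals \((2+o(1))L\ln L\).
\end{enumerate}
\end{Theorem}
\begin{proof}
1. Fix an \(N\)-system and a number \(\tau\). Keep only the pairs with \(n_i>\tau\), renumber them, and set \(c_i:=\min\{m_i-n_i,\tau\}\). The pairs do not overlap, so \(m_i\geq\tau+c_1+\dots+c_i\). Hence
\[
\sum_i\frac{c_i}{m_i}\leq\int_\tau^{\tau+N\tau}\frac{\mathrm dt}{t}=\ln(N+1).
\]
Multiplying by \(\delta_\tau\) and summing over \(\tau\), we obtain the first bound from \emph{Lemma \ref{lem:rise}}. The second follows from \eqref{eq:oneside}, since \(x_*\leq x_n\leq a_1\).

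2. The case \(L<1\) is clear. Otherwise, every integer \(N\) with \(1\leq N\leq J_\eps(x)\) satisfies
\begin{align}\label{eq:implicit}
N\leq L\big(1+2\ln(N+1)\big).
\end{align}
By concavity, \(\ln(N+1)\leq\ln(4L)+(N+1)/(4L)-1\). Inserting this yields \(N\leq4L\ln(4L)+1-2L\leq4L\ln(4L)\).

3. For the upper bound, insert Statement 2 into the right-hand side of \eqref{eq:implicit}. For the lower bound, let \(p(t):=\max\{t,-Lt\}\) and \(g(t):=\min_{j\in\ZZ}p(t-j)\). Since \(p\) is subadditive on the real line, so is \(g\). The function \(g\) is continuous, vanishes at the integers, and reaches \(L/(L+1)\) between any two consecutive integers. As \(t\) runs from \(j-1\) to \(j\geq2\), the quotient \(g(t)/t\) therefore moves continuously from \(0\) to a value above \(L/((L+1)j)\) and back. Altogether, it makes at least
\[
\sum_{2\leq j\leq L}2\Big\lfloor\frac{L^2}{(L+1)j}\Big\rfloor=2L\ln L-O(L)
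\]
non-overlapping steps of size strictly greater than \(1/L\). For an integer \(q\geq2\), the sequence \(a_n:=q\,g(n/q)\) is subadditive and has \(R=1\). Its quotients sample \(g(t)/t\) at \(t=n/q\). For large \(q\), all the steps are retained by continuity.
\qed\end{proof}

\begin{Remark}
By \eqref{eq:VW}, we have \(V_r(x)\leq C_rR\) for every \(r>1\). The example \(a_n=n\bmod2\) shows that \(r=1\) has to be excluded.
\end{Remark}

If we only count the crossings of one fixed interval, the logarithm disappears. The reason is that the indices at which \(x\) lies below a given level form an additive semigroup.

\begin{Theorem}\label{thm:detup}
For every subadditive sequence and all \(\alpha<\beta\),
\[
U_{\alpha,\beta}(x)\leq\frac{(a_1-\alpha)^+}{\beta-\alpha}.
\]
\end{Theorem}
\begin{proof}
Consider a system of \(N\geq1\) upcrossings. We have \(\alpha<\beta\leq x_{m_1}\leq a_1\), and \(\beta m_1\leq a_{m_1}\leq\alpha n_1+(m_1-n_1)a_1\) shows that \(\beta<a_1\). Set \(\theta:=(a_1-\alpha)/(a_1-\beta)>1\).

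The function \(b(t):=\lfloor t\rfloor a_1-a_{\lfloor t\rfloor}\) is non-negative, non-decreasing and superadditive on the positive reals. Hence the interior \(E\) of \(\{t>0:b(t)>(a_1-\beta)t\}\) is closed under addition. Since \(b(n_i)\geq(a_1-\alpha)n_i\), the set \(E\) contains the real interval \((n_i,\theta n_i)\). It does not contain \(m_i\), so \(\theta n_i\leq m_i\). These \(N\) intervals are therefore disjoint and lie below \(m_N\). \emph{Theorem \ref{thm:stamp}}, applied to \(E/m_N\), gives \(N\ln\theta\leq1\). Finally, \(\ln\theta\geq1-1/\theta=(\beta-\alpha)/(a_1-\alpha)\).
\qed\end{proof}

The constant is optimal: for large \(q\), the sequence \(a_n=n\bmod q\) has \(U_{0,\beta}(x)\geq1/\beta-2\).

\section{Fekete's Lemma in the Context of Stationary Processes}\label{sec:decomp}

Throughout this section, \((X_n)\) is an integrable subadditive process with \(\gamma>-\infty\), and \(R:=\EE X_1-\gamma\). Our construction follows the Doob decomposition of a submartingale on a dyadic grid. We average it over the translates of the grid, a device known from Garnett and Jones \cite{GJ82}.

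The letter \(Q\) always denotes an interval \([s,s+q)\), where \(s\in\ZZ\) is arbitrary and \(q=|Q|\in\{2,4,8,\ldots\}\). Its halves are \(Q^-\) and \(Q^+\), and \(3Q:=[s-q,s+2q)\). We define
\[
w(Q):=\frac{X_{Q^-}+X_{Q^+}-X_Q}{|Q|}\geq0,\qquad u:=\sum_{Q\ni0}\frac{w(Q)}{|Q|},
\]
and we let \(u_k\) be the part of the last sum with \(|Q|\leq2^k\). Thus
\begin{align}\label{eq:Su}
S_Iu=\sum_Qw(Q)\,\frac{|Q\cap I|}{|Q|}.
\end{align}
Set \(Q_l:=[0,2^l)\) and \(r_l:=\EE w(Q_l)=2^{1-l}\EE X_{2^{l-1}}-2^{-l}\EE X_{2^l}\). Fekete's lemma gives \(\EE u=\sum_{l\geq1}r_l=R\). The decomposition that we study is
\begin{align}\label{eq:decomp}
\frac{X_n}{n}=A_nf+\rho_n,\qquad f:=X_1-u.
\end{align}
The interval function \(D_I:=S_IX_1-X_I\) is non-negative, is superadditive on adjacent intervals, and vanishes on singletons. In terms of it,
\[
n\rho_n=S_{[0,n)}u-D_{[0,n)},\qquad|Q|\,w(Q)=D_Q-D_{Q^-}-D_{Q^+}.
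\]
If the length of an interval \(P\) is a power of two, let \(\T(P)\) consist of the intervals of length at least two that arise from \(P\) by repeated halving, including \(P\) itself. By telescoping,
\begin{align}\label{eq:tree}
D_P=\sum_{Q\in\T(P)}|Q|\,w(Q).
\end{align}

We first show that the weights \(w(Q)\) determine \(D_I\) up to boundary terms.

\begin{Lemma}\label{lem:sandwich}
If \(k\geq0\) and \(1\leq|I|\leq2^k\), then
\[
\sum_{Q\subseteq I}w(Q)\ \leq\ D_I\ \leq\sum_{\substack{Q\cap I\neq\emptyset\\|Q|\leq2^k}}w(Q)+2\sum_{\substack{Q\supseteq I\\|Q|=2^{k+1}}}w(Q).
\]
\end{Lemma}
\begin{proof}
Choose an integer \(t\) uniformly at random with \(\min I-2^k<t\leq\min I\), and let \(P:=[t,t+2^{k+1})\supseteq I\). Any interval \(I'\subseteq P\) splits into the maximal members of \(\T(P)\) that it contains, together with singletons. By superadditivity and \eqref{eq:tree}, \(D_{I'}\) is at least the sum of \(|Q|w(Q)\) over the \(Q\in\T(P)\) contained in \(I'\). We apply this to \(I\) and to the components \(I',I''\) of \(P\setminus I\), with \(D_\emptyset:=0\). Since \(D_I\leq D_P-D_{I'}-D_{I''}\), we get
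\[
\sum_{Q\in\T(P),\ Q\subseteq I}|Q|w(Q)\leq D_I\leq\sum_{Q\in\T(P),\ Q\cap I\neq\emptyset}|Q|w(Q).
\]
Now average over \(t\). An interval \(Q\) that meets \(I\) and has \(|Q|\leq2^k\) belongs to \(\T(P)\) exactly if \(\min Q\equiv t\) modulo \(|Q|\). This has probability \(1/|Q|\). An interval \(Q\) of length \(2^{k+1}\) equals \(P\) with probability at most \(2/|Q|\), and only if \(Q\supseteq I\).
\qed\end{proof}

We call \(Q=[s,s+q)\) \emph{near} if \(|s|<q\), and \emph{far} if \(s\geq q\). Every \(Q\) that contains a non-negative integer is of one of these two kinds. For \(\eta\geq0\), set
\[
G:=\sum_{Q\text{ near}}\frac{w(Q)}{q},\qquad
Z_\eta:=\sum_{Q\text{ far}}\frac{w(Q)}{s}\,\one[S_{3Q}u>\eta s].
\]
Note that \(\EE G\leq2R\). The following pathwise estimate is the core of the argument.

\begin{Lemma}\label{lem:path}
Let \(C_0:=106\). Almost surely, for all \(N\in\NN\) and all \(\eta\geq0\),
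\[
W_N(\rho)\leq C_0\,(G+Z_\eta+N\eta).
\]
\end{Lemma}
\begin{proof}
For \(k\geq0\), let \(B_k:=\{n\in\NN:2^{k-1}<n\leq2^k\}\). For \(n\in B_k\), write
\[
\rho_n=\sigma_n+\frac{e_n}{n},\qquad\sigma_n:=A_n(u-u_k),\qquad e_n:=S_{[0,n)}u_k-D_{[0,n)}.
\]

\emph{Step 1: The sequence \(\sigma\).} For \(n\in B_k\), the condition \(q>2^k\) is equivalent to \(n\leq q/2\). Hence
\[
\sigma_n=\sum_Q\frac{w(Q)}{q}\,\phi_Q(n),\qquad\phi_Q(n):=\one[n\leq q/2]\,\frac{|Q\cap[0,n)|}{n}.
\]
The function \(\phi_Q\) vanishes unless \(Q\) is near. For near \(Q\) and \(n\leq q/2\), it equals \(\min\{n,s+q\}/n\) if \(s\leq0\), and \((n-s)^+/n\) if \(s>0\). Both expressions are monotonic with values in \([0,1]\). Thus \(V_1(\phi_Q)\leq2\) and \(W_N(\sigma)\leq2G\).

\emph{Step 2: Light and heavy intervals.} Fix \(k\). Call \(Q\) \emph{light} if \(S_{3Q}u\leq\eta2^k\), and \emph{heavy} otherwise. For every integer \(j\),
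\begin{align}\label{eq:light}
\sum_{Q\ni j,\ Q\text{ light}}w(Q)\leq\eta2^k.
\end{align}
Indeed, take finitely many light intervals containing \(j\), and let \(Q'\) be a longest one. All of them lie in \(3Q'\), so by \eqref{eq:Su} their total weight is at most \(S_{3Q'}u\).

We collect the remaining weights in
\[
h_k:=2\sum_{\substack{Q\text{ near}\\q\leq2^{k+1}}}w(Q)+\sum_{\substack{Q\text{ far and heavy}\\s<2^k}}w(Q).
\]
The sum of \(2^{-k}\) over all \(k\) with \(2^{k+1}\geq q\) is \(4/q\), and over all \(k\) with \(2^k>s\) it is at most \(2/s\). Moreover, a heavy interval with \(s<2^k\) satisfies \(S_{3Q}u>\eta s\). Therefore
\begin{align}\label{eq:hk}
\sum_{k\geq0}2^{-k}h_k\leq8G+2Z_\eta.
\end{align}

\emph{Step 3: The sequence \(e\) within one block.} We say that \(I\) \emph{cuts} \(Q\) if \(Q\) meets \(I\) without being contained in it. Such a \(Q\) contains the first or the last point of \(I\). By \eqref{eq:light}, the light intervals cut by \(I\) have total weight at most \(2\eta2^k\).

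Let \(n\in B_k\). Comparing \emph{Lemma \ref{lem:sandwich}} with \eqref{eq:Su}, we find
\begin{align}\label{eq:size}
|e_n|\leq\sum_{\substack{[0,n)\text{ cuts }Q\\q\leq2^k}}w(Q)+2\sum_{\substack{Q\ni0\\q=2^{k+1}}}w(Q)\leq h_k+2\eta2^k.
\end{align}
For \(n<m\) in \(B_k\) and \(I=[n,m)\), superadditivity and the lower bound of \emph{Lemma \ref{lem:sandwich}} give
\begin{align}\label{eq:incr}
e_m-e_n\leq S_Iu_k-D_I\leq\sum_{\substack{I\text{ cuts }Q\\q\leq2^k}}w(Q)\,\frac{|Q\cap I|}{q}.
\end{align}

Now take \(\nu_k\geq1\) increasing indices in \(B_k\), and set \(c_k:=h_k+2\nu_k\eta2^k\). We sum \eqref{eq:incr} over consecutive indices. The intervals \(I\) are disjoint, so each heavy \(Q\) contributes at most \(w(Q)\) in total. Hence the positive increments of \(e\) along these indices sum to at most \(c_k\). Since \(|e_n|\leq c_k\), the absolute increments sum to at most \(4c_k\). In view of
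\[
\Big|\frac{e_m}{m}-\frac{e_n}{n}\Big|\leq\frac{|e_m-e_n|}{m}+|e_n|\Big(\frac1n-\frac1m\Big),
\]
the absolute increments of \(e_n/n\) sum to at most \(9c_k2^{-k}\).

\emph{Step 4: Summation over the blocks.} An \(N\)-system involves at most \(2N\) indices, say \(\nu_k\) of them in \(B_k\). We bound the increments of \(e_n/n\) between all consecutive ones. For a step between different blocks, we use \(|e_n/n|\leq2c_k2^{-k}\) at both ends. Each block is charged in this way at most twice. By \eqref{eq:hk}, the total is at most
\[
13\sum_{k:\,\nu_k\geq1}c_k2^{-k}\leq13\,(8G+2Z_\eta+4N\eta).
\]
Adding the bound of Step 1 completes the proof.
\qed\end{proof}

To estimate higher moments of \(u\), we return to a single grid. For \(j\in Q_K\), let
\[
v(j):=\sum_{Q\in\T(Q_K),\ Q\ni j}w(Q).
\]
As \(j\) runs through \(Q_K\), it occupies every position within its grid interval of length \(2^l\) equally often. Therefore
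\begin{align}\label{eq:average}
u_K=2^{-K}\sum_{j\in Q_K}v(j)\circ T^{-j}.
\end{align}
The next lemma is an instance of the stopping argument of Garsia and Neveu, cf.~\cite{G73}.

\begin{Lemma}\label{lem:moments}
If \(X_n\geq0\) for all \(n\), then \(\|u\|_p\leq p\|X_1\|_p\) for \(1<p<\infty\), and
\[
\EE[u\ln(1+u)]\leq\EE[X_1\ln(1+X_1)]+2\,\EE X_1.
\]
\end{Lemma}
\begin{proof}
Write \(y(j):=X_1\circ T^j\). Non-negativity gives \(D_P\leq\sum_{j\in P}y(j)\) for all \(P\). In particular, \(\sum_jv(j)\leq\sum_jy(j)\) by \eqref{eq:tree}, where \(j\) runs through \(Q_K\).

For \(\lambda>0\), consider the maximal \(P\in\T(Q_K)\) such that the weights of \(P\) and its ancestors sum to more than \(\lambda\). These intervals partition \(\{j:v(j)>\lambda\}\). By maximality and \eqref{eq:tree}, each of them satisfies \(\sum_{j\in P}(v(j)-\lambda)\leq D_P\). Thus
\[
\sum_j(v(j)-\lambda)^+\leq\sum_jy(j)\,\one[v(j)>\lambda].
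\]
Integration against \(p(p-1)\lambda^{p-2}\,\mathrm d\lambda\) yields \(\sum v^p\leq p\sum yv^{p-1}\), so \(\sum v^p\leq p^p\sum y^p\) by H\"older's inequality. Integration against \(\mathrm d\lambda/(1+\lambda)\) yields \(\sum v\ln(1+v)\leq\sum y\ln(1+v)+\sum v\). Since \(y\ln(1+v)\leq y\ln(1+y)+v\), this gives
\[
\sum v\ln(1+v)\leq\sum y\ln(1+y)+2\sum y.
\]
In both cases, we take expectations, apply Jensen's inequality to \eqref{eq:average}, and let \(K\to\infty\).
\qed\end{proof}

We can now prove the main result of this section.

\begin{Theorem}\label{thm:decomp}
Let \((X_n)\) be an integrable subadditive process with \(\gamma>-\infty\) over an invertible system. The decomposition \eqref{eq:decomp} satisfies \(\EE f=\gamma\) and \(\|f-X_1\|_1=R\). For all \(N\in\NN\) and \(\lambda,\eps>0\), the following hold.
\begin{enumerate}
\item \(\PP\big(W_N(\rho)>\lambda\ln(N+1)\big)\leq CR/\lambda\).
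\item If the process is non-negative and \(1<p<\infty\), then
\[
\|W_N(\rho)\|_p\leq C_p\ln(N+1)\,\|X_1\|_p.
\]
\item If the process is non-negative, then
\[
\EE J_\eps(\rho)\leq C\,\EE\Big[\frac{X_1}{\eps}\ln\Big(2+\frac{X_1}{\eps}\Big)\Big].
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
The claims about \(f\) follow from \(u\geq0\) and \(\EE u=R\).

1. A far interval satisfies \(3Q\subseteq[0,3s)\). On the event \(\{Mu\leq\lambda\}\), we thus have \(S_{3Q}u\leq3\lambda s\), and \(Z_{\lambda/N}\) coincides with
\[
Z':=\sum_{Q\text{ far}}\frac{w(Q)}{s}\,\one\big[\lambda s/N<S_{3Q}u\leq3\lambda s\big].
\]
Set \(y_l:=S_{3Q_l}u/(3\lambda)\). Shifting each \(Q\) to the origin gives
\[
\EE Z'=\sum_l\EE\Big[w(Q_l)\sum_{s\geq2^l}\frac{\one[y_l\leq s<3Ny_l]}{s}\Big]\leq R\,(1+\ln(3N)).
\]
By \eqref{eq:max} and Markov's inequality, both \(Mu\leq\lambda\) and \(G+Z'\leq\lambda\ln(N+1)\) hold outside an event of probability at most \(CR/\lambda\). In that case, \emph{Lemma \ref{lem:path}} with \(\eta=\lambda/N\) gives \(W_N(\rho)\leq3C_0\lambda\ln(N+1)\). It remains to rescale \(\lambda\).

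2. We may assume that \(X_1\in L^p\), so that \(u\in L^p\). By stationarity, every \(\psi\geq0\) satisfies
\begin{align}\label{eq:transport}
\sum_l\EE\Big[w(Q_l)\min_{j\in Q_l}\psi\circ T^j\Big]\leq\sum_l2^{-l}\,\EE\big[w(Q_l)\,S_{Q_l}\psi\big]=\EE[u\psi].
\end{align}
For \(i\geq0\), let \(G_i\) be the sum of \(w(Q)/(2^iq)\) over all \(Q\) with \(|s|<2^iq\). In particular, \(G_0=G\). For \(\varphi\geq0\), we have
\[
\EE[G_i\varphi]=\sum_l\EE\Big[w(Q_l)\,2^{-i-l}\sum_{|s|<2^{i+l}}\varphi\circ T^{-s}\Big]\leq2\,\EE[u\,M\varphi].
\]
Here we used \eqref{eq:transport} and the fact that the range of the inner sum contains \(Q_l\). By duality and \eqref{eq:max}, \(\|G_i\|_p\leq C_p\|u\|_p\) uniformly in \(i\).

Let \(b:=(1+p)/2\) and \(u^*:=(M(u^b))^{1/b}\). Then \(\|u^*\|_p\leq C_p\|u\|_p\). For far \(Q\), H\"older's inequality gives
\[
S_{3Q}u\leq3s\,(q/s)^{1-1/b}\,u^*.
\]
Choose \(\eta:=u^*/N\) and \(d:=\lceil\log_2(3N)/(1-1/b)\rceil\). Then the intervals with \(s\geq2^dq\) do not contribute to \(Z_\eta\), so \(Z_\eta\leq2(G_1+\dots+G_d)\). \emph{Lemma \ref{lem:path}} yields
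\[
W_N(\rho)\leq C_0\big(G_0+2(G_1+\dots+G_d)+u^*\big),
\]
and the claim follows from \emph{Lemma \ref{lem:moments}}.

3. By homogeneity, we may assume \(\eps=1\). Let \(\eta:=1/(2C_0)\). If \(N\leq J_1(\rho)\), then \(N\leq W_N(\rho)\). \emph{Lemma \ref{lem:path}} therefore implies \(J_1(\rho)\leq2C_0(G+Z_\eta)\). Shifting to the origin and using \eqref{eq:transport}, we get
\[
\EE Z_\eta\leq\sum_l\EE\Big[w(Q_l)\Big(1+\ln^+\frac{S_{3Q_l}u}{2^l\eta}\Big)\Big]\leq R+\EE\Big[u\ln^+\frac{3Mu}{\eta}\Big].
\]
Applying \eqref{eq:max} to \(u\one[u>\lambda/2]\) shows that \(\PP(Mu>\lambda)\leq4\lambda^{-1}\EE[u;u>\lambda/2]\). Consequently,
\[
\EE[u;Mu>\lambda]\leq\EE[u;u>\lambda/2]+\tfrac\lambda2\,\PP(Mu>\lambda)\leq3\,\EE[u;u>\lambda/2].
\]
Integrating against \(\mathrm d\lambda/\lambda\) over \(\lambda>\eta/3\), we obtain \(\EE Z_\eta\leq R+3\EE[u\ln^+(6u/\eta)]\). Since \(R\leq\EE X_1\), \emph{Lemma \ref{lem:moments}} completes the proof.
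\qed\end{proof}

\begin{Remark}
For a deterministic process, \(f=x_*\) and \(\rho_n=x_n-x_*\). By \emph{Theorem \ref{thm:fekete}}, the order of the logarithm is therefore optimal in all three statements.
\end{Remark}

\begin{Remark}
Kingman \cite{K68} also split a subadditive process into an additive one and a remainder. His remainder is non-negative and has time constant zero. These properties do not separate the two kinds of fluctuation: on an ergodic system, \(|S_{[0,n)}h|\) has them for every centered integrable \(h\). Our remainder need not be non-negative, but it is as regular as a deterministic Fekete sequence in the sense of \emph{Theorem \ref{thm:decomp}}.
\end{Remark}

\section{A Quantitative Version of Kingman's Theorem}\label{sec:kingman}

Variation estimates for ergodic averages require an exponent above two in \emph{Theorem \ref{thm:JKRW}}. For the remainder, every exponent above one is admissible.

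\begin{Lemma}\label{lem:var}
Under the assumptions of Theorem \ref{thm:decomp}, let \(r>1\). Then \(\PP(V_r(\rho)>\lambda)\leq C_rR/\lambda\). If the process is non-negative and \(1<p<\infty\), then \(\|V_r(\rho)\|_p\leq C_{p,r}\|X_1\|_p\).
\end{Lemma}
\begin{proof}
Set \(\kappa:=1-1/r\). By Statement 1 of \emph{Theorem \ref{thm:decomp}}, we have \(W_{2^j}(\rho)\leq\lambda2^{j\kappa/2}\ln(2^j+1)\) for all \(j\geq0\), outside an event of probability at most \(\sum_jCR\,2^{-j\kappa/2}/\lambda\). Then \eqref{eq:VW} gives \(V_r(\rho)\leq C_r\lambda\). The second claim follows from \eqref{eq:VW} and Statement 2.
\qed\end{proof}

\begin{Theorem}\label{thm:kingman}
Let \((X_n)\) be an integrable subadditive process with \(\gamma>-\infty\), and set \(B:=\|X_1\|_1+\EE X_1-\gamma\). For all \(r>2\), \(\lambda,\eps>0\) and \(N\in\NN\),
\[
\PP\big(V_r(\overline X)>\lambda\big)\leq\frac{C_rB}{\lambda},\qquad
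\PP\big(J_\eps(\overline X)\geq N\big)\leq\frac{CB}{\eps\sqrt N}.
\]
If the process is non-negative and \(1<p<\infty\), then also
\[
\|V_r(\overline X)\|_p\leq C_{p,r}\|X_1\|_p,\qquad
\big\|\eps J_\eps(\overline X)^{1/2}\big\|_p\leq C_p\|X_1\|_p.
\]
\end{Theorem}
\begin{proof}
By \eqref{eq:decomp} and \eqref{eq:J}, we have \(V_r(\overline X)\leq V_r(Af)+V_2(\rho)\) and
\[
\eps J_\eps(\overline X)^{1/2}\leq\eps J_{\eps/2}(Af)^{1/2}+2V_2(\rho).
\]
Furthermore, \(\|f\|_1\leq B\). In the non-negative case, \(\|f\|_p\leq(p+1)\|X_1\|_p\) by \emph{Lemma \ref{lem:moments}}. Now apply \emph{Theorem \ref{thm:JKRW}} to \(f\) and \emph{Lemma \ref{lem:var}} to \(\rho\).
\qed\end{proof}

These bounds provide a substitute for the modulus of convergence that is ruled out in \cite{BBD}. It requires no computability assumption at all.

\begin{Corollary}\label{cor:windows}
Fix any indices \(t_0<t_1<t_2<\cdots\). Call the \(i\)-th window \emph{unstable} if two quotients with indices between \(t_{i-1}\) and \(t_i\), inclusive, differ by at least \(\eps\).
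\begin{enumerate}
\item A sub- or superadditive sequence with \(|a_1-x_*|\leq L\eps\), where \(L\geq1\), has at most \(4L\ln(4L)\) unstable windows.
\item For a process as in Theorem \ref{thm:kingman} and every \(K\in\NN\), one of the first \(K\) windows is unstable with probability at most \(CB/(\eps\sqrt K)\).
\end{enumerate}
\end{Corollary}
\begin{proof}
The number of unstable windows is at most \(J_\eps\), so the first claim follows from \emph{Theorem \ref{thm:fekete}}. For the second, the \(K\) probabilities sum to at most \(\sum_{N\leq K}\PP(J_\eps(\overline X)\geq N)\leq CB\sqrt K/\eps\).
\qed\end{proof}

\section{Upcrossings of Additive Processes versus Upcrossings of Subadditive Processes}\label{sec:up}

For \(\alpha<\beta\), write \(\xi:=(X_1-\alpha)^+/(\beta-\alpha)\). Bishop's inequality \cite{B66,B67} states that
\begin{align}\label{eq:bishop}
\EE\,U_{\alpha,\beta}(\overline X)\leq\EE\xi
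\end{align}
for additive processes. By \emph{Theorem \ref{thm:detup}}, it also holds for deterministic subadditive processes. We now determine the form that it takes in general. No lower bound on the process is needed.

\begin{Theorem}\label{thm:up}
Let \((X_n)\) be a subadditive process with \(\EE X_1^+<\infty\). For all \(\alpha<\beta\) and \(N\in\NN\),
\[
\PP\big(U_{\alpha,\beta}(\overline X)\geq N\big)\leq C\,\frac{\ln(N+1)}{N}\,\EE\xi,\qquad
\EE\,U_{\alpha,\beta}(\overline X)\leq C\,\EE\big[\xi\ln(2+\xi)\big].
\]
\end{Theorem}
\begin{proof}
Replacing \(X_n\) by \((X_n-\alpha n)/(\beta-\alpha)\), we may assume that \(\alpha=0\) and \(\beta=1\). The processes \(Y_n:=X_n^+\) and \(Y_n':=(X_n-n)^+\) are non-negative, integrable and subadditive, with \(Y_1'\leq Y_1=\xi\). We apply \emph{Section \ref{sec:decomp}} to both and mark the objects belonging to \(Y'\) with a prime. In particular, \(R,R'\leq\EE\xi\).

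The difference \(H_n:=Y_n-Y_n'=\min\{X_n^+,n\}\) satisfies
\[
H_n/n=A_n\varphi+\rho_n-\rho_n',\qquad\varphi:=f-f'.
\]
During each upcrossing, \(H_n/n\) moves from \(0\) to \(1\). Hence, by \eqref{eq:J},
\begin{align}\label{eq:three}
U_{0,1}(\overline X)\leq J_{1/3}(A\varphi)+J_{1/3}(\rho)+J_{1/3}(\rho').
\end{align}

Although \(f\) and \(f'\) may be merely integrable, we claim that
\begin{align}\label{eq:energy}
\EE\varphi^2\leq5\,\EE\xi.
\end{align}
Fix \(K\). For \(0\leq l\leq K\), partition \(Q_K\) into intervals of length \(2^l\), and let \(E_l\) be the operator that averages a function on \(Q_K\) over these intervals. Let \(\kappa_l:Q_K\to[0,1]\) take the value \(H_P/|P|\) on each such interval \(P\), where \(H_P:=Y_P-Y_P'\). For \(l\geq1\), we have \(E_l\kappa_{l-1}-\kappa_l=w(P)-w'(P)\) on \(P\). Consequently,
\[
\psi:=\kappa_0-v+v'=\kappa_K+\sum_{l=1}^K(\kappa_{l-1}-E_l\kappa_{l-1}).
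\]
The terms on the right are pairwise orthogonal in \(\ell^2(Q_K)\). Thus
\begin{align*}
\|\psi\|^2&=\|\kappa_K\|^2+\sum_{l=1}^K\big(\|\kappa_{l-1}\|^2-\|E_l\kappa_{l-1}\|^2\big)\\
&=\|\kappa_0\|^2+\sum_{l=1}^K\big(\|\kappa_l\|^2-\|E_l\kappa_{l-1}\|^2\big)
\leq\sum_{j\in Q_K}\big(\kappa_0(j)+2v(j)+2v'(j)\big),
\end{align*}
where we used \(s^2-t^2\leq2|s-t|\) for \(s,t\in[0,1]\). The last sum has expectation at most \(2^K(\EE\xi+2R+2R')\leq5\cdot2^K\EE\xi\). By \eqref{eq:average}, the averages \(2^{-K}\sum_j\psi(j)\circ T^{-j}=H_1-u_K+u_K'\) converge almost surely to \(\varphi\). Jensen's inequality and Fatou's lemma now prove \eqref{eq:energy}.

\emph{Theorem \ref{thm:JKRW}} with \(p=2\) turns \eqref{eq:energy} into \(\EE J_{1/3}(A\varphi)\leq C\,\EE\xi\). Together with \eqref{eq:three} and Statement 3 of \emph{Theorem \ref{thm:decomp}}, this proves the second inequality.

For the first, suppose that \(U_{0,1}(\overline X)\geq N\). Then one of the three terms in \eqref{eq:three} is at least \(N':=\lceil N/3\rceil\). For the first term, this has probability at most \(C\,\EE\xi/N'\). For the other two, it implies that \(W_{N'}(\rho)\) or \(W_{N'}(\rho')\) is at least \(N'/3\). By Statement 1 of \emph{Theorem \ref{thm:decomp}}, this has probability at most \(C\,\EE\xi\,\ln(N'+1)/N'\).
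\qed\end{proof}

The logarithms are necessary already for the sum of a deterministic and an additive process, although each summand satisfies \eqref{eq:bishop}. In the following construction, the deterministic summand oscillates many times around a drifting level. The additive summand cancels the drift with constant probability.

\begin{Theorem}\label{thm:sharp}\mbox{}
\begin{enumerate}
\item Let \(k\geq6\) be an integer and \(L:=2^k\). There is a non-negative subadditive process over a rotation of a finite cyclic group such that \(X_1\leq2L\), \(\EE X_1=L\) and
\[
\PP\big(U_{0,1}(\overline X)\geq L(k-5)/64\big)\geq1/3.
\]
\item There is a non-negative, integrable subadditive process, over a non-ergodic system, with \(\EE\,U_{0,1}(\overline X)=\infty\).
\end{enumerate}
\end{Theorem}
\begin{proof}
1. For \(0\leq i\leq k-2\) and \(2^iL\leq n<2^{i+1}L\), set \(o_n:=L\cdot(n\bmod2^{i+2})\). For all other \(n\), set \(o_n:=0\). Then \(0\leq o_n\leq L^2\), and \(o_n\) vanishes at the beginning of each of these blocks. The sequence
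\[
g_n:=L\min\{n,L\}+o_n
\]
therefore satisfies \(g_{n+1}-g_n\leq L\) for all \(n\). It is subadditive. Indeed, if \(m\leq L\), then \(g_{n+m}-g_n\leq Lm=g_m\). If \(n,m>L\), then \(g_{n+m}\leq2L^2\leq g_n+g_m\).

Let \(\Omega:=\ZZ/6L\ZZ\) with the uniform distribution and \(T\omega:=\omega+1\). Let \(F:=\{0,\ldots,2L-1\}\) and \(\psi(\omega):=L\min\{\operatorname{dist}(\omega,F),L\}\), where the distance is cyclic. The process
\[
X_n(\omega):=g_n+\psi(\omega+n)-\psi(\omega)
\]
is subadditive. Since \(|\psi(\omega+n)-\psi(\omega)|\leq L\min\{n,L\}\), it is non-negative, with \(X_1\leq2L\) and \(\EE X_1=L\).

At least one third of all points satisfy \(\psi(\omega)=L^2\). Fix such a point. Whenever \(n\geq L\) and \(\omega+n\in F\), we have \(X_n(\omega)=o_n\). The integers \(n\) with \(\omega+n\in F\) form runs of length \(2L\) that recur with period \(6L\).

Let \(4\leq i\leq k-2\) and \(p:=2^{i+2}\leq L\). The block \([2^iL,2^{i+1}L)\) contains at least \(\lfloor2^i/6\rfloor-1\geq2^i/16\) complete runs. Each run contains at least \(2L/p-1\geq L/p\) intervals of the form \([jp,(j+1)p)\). At the first point of such an interval, \(X_n(\omega)=0\). At its last point, \(X_n(\omega)=L(p-1)\geq2^{i+1}L>n\). Thus each of the \(k-5\) blocks contains at least \((2^i/16)(L/p)=L/64\) upcrossings.

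2. Take the disjoint union of these systems for \(k\geq6\), with probabilities proportional to \(2^{-k}k^{-2}\). Then \(\EE X_1\) is a multiple of \(\sum k^{-2}<\infty\), whereas \(\EE\,U_{0,1}(\overline X)\) is at least a positive multiple of \(\sum(k-5)k^{-2}=\infty\).
\qed\end{proof}

\begin{Remark}
Given \(N\), choose the least \(k\geq6\) with \(2^k(k-5)/64\geq N\). Then \(\EE\xi=L\leq CN/\ln(N+1)\), while \(N\) upcrossings have probability at least \(1/3\). Hence the factor \(\ln(N+1)/N\) in \emph{Theorem \ref{thm:up}} is optimal for every \(N\), up to an absolute constant. Statement 1 also shows that \(t\ln(2+t)\) cannot be replaced by any non-decreasing function that is \(o(t\ln t)\) at infinity.
\end{Remark}

\section{Summary and Discussion}\label{sec:summary}

The results of \cite{BBD} exclude a general algorithm that bounds the speed of convergence in Fekete's lemma. We have shown that the next weaker form of effectiveness holds with an explicit bound, and we have determined this bound asymptotically. For the zero-error rates of a graph with vertex set \(V\), for example, one may take \(L=\eps^{-1}\log_2|V|\) in \emph{Corollary \ref{cor:windows}} whenever this number is at least one. No converse theorem is required. The bound does not locate the last fluctuation, so it does not yield an approximation of the capacity.

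For stationary processes, \emph{Theorem \ref{thm:decomp}} separates the fluctuations in Kingman's theorem into those of an ergodic average and those of a Fekete sequence. The variation and jump inequalities are insensitive to the second kind. Upcrossings are not, and they gain exactly one logarithm. For a process with \(\xi\leq L\), their expected number is \(O(L\ln(2+L))\), and this order is attained.

Our tail bound is optimal in terms of the first moment. For bounded processes and very large \(N\), however, the exponential bound of Hochman \cite{H09} is stronger. It would be interesting to know whether the two can be combined into a bound of the form \(C\exp(-cN/(L\ln L))\) for \(\xi\leq L\) and \(L\geq2\). By \emph{Theorem \ref{thm:sharp}}, the scale \(L\ln L\) could not be improved.

\end{document}
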